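# Semidefinite bounds for maximum cut problems of low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum cut problem is polynomially solvable when its weight matrix, taken with zero diagonal, has fixed rank. We study how much of this structure semidefinite programming can exploit. Consider graphs on $n$ nodes with integer weights of absolute value at most $n^3$ and a weight matrix of rank at most $r$, where $28\le r\le n$. The worst-case order at which Lasserre's hierarchy has error less than 1 lies between $c\sqrt{rn}\,n^{-12/(r-3)}$ and $C\sqrt{rn}\log^{5/2}n$. We also show that order $\Omega(\log n)$ is necessary to compute the distance from $\{-1,1\}^n$ to a subspace of dimension 10. Consequently, no semidefinite relaxation of polynomial size whose feasible set depends only on $n$ is exact for all such subspaces, or for all weight matrices of rank at most 28.

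**Keywords:** maximum cut, spectral bounds, semidefinite programming, sums of squares

## 1 Introduction

Consider a graph on $n$ nodes with weight matrix $W=(w_{ij})$, symmetric with zero diagonal. The cut encoded by $y\in\{-1,1\}^n$ has weight

$$w(y)=\frac12\sum_{i<j}w_{ij}-\frac14y^tWy,$$

and the maximum cut problem asks for the largest such weight $w^*$. Since $w$ is affine in each variable, $w^*$ is also its maximum over $[-1,1]^n$ [4, Proposition 1.1].

The standard upper bound for this NP-hard problem is the semidefinite relaxation of Goemans and Williamson [11]. Ben-Ameur and Neto [4] strengthened it using the distances $d_j$ between $\{-1,1\}^n$ and the span of the $j$ lowest eigenvectors of $W$, after a modification of the diagonal. If $P$ is the orthogonal projector onto that span, then

$$d_j^2=n-\max_{y\in\{-1,1\}^n}y^tPy. \tag{1}$$

They offer two ways of handling (1): exact computation, which is polynomial for fixed $j$ (see also [1]), and semidefinite relaxation. The maximum cut problem itself is polynomial when $W$ has fixed rank [5, 15]. These exact algorithms enumerate polynomially many candidates. We ask whether semidefinite programming can replace the enumeration, and at what cost.

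Let $\Sigma_D$ be the cone of functions on $\{-1,1\}^n$ that are sums of squares of polynomials of degree at most $D$. We use the same notation in $0/1$ variables. A *positive functional of order $D$* is a linear form $\nu$ on the functions of degree at most $2D$ that is nonnegative on $\Sigma_D$. Its *mass* is $|\nu|=\nu(1)$. For a monomial $y^S$ of degree at most $2D$ we have $1\pm y^S\in\Sigma_D$, so $|\nu(y^S)|\le|\nu|$. A positive functional of mass 1 is a *pseudo-expectation*, written $\tilde E$. For a quadratic function $\varphi$ and $D\ge1$, Lasserre's bound [17] is

$$L_D(\varphi)=\min\{\lambda:\lambda-\varphi\in\Sigma_D\}=\max\{\tilde E\varphi:\tilde E\text{ has order }D\}.$$

The bound $L_1(w)$ is that of [11]. Order $\lceil n/2\rceil$ is always exact [10], and complete graphs of odd order need it [13, 18], but their weight matrices have full rank. For graphs with few large eigenvalues, relative error $\varepsilon$ is reached at an order polynomial in $1/\varepsilon$ [3, 14]. This does not help at the accuracy needed to determine $w^*$. For fixed rank, we know of no published lower bound on the order that grows with $n$, and of no sublinear upper bound.

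Let $\mathcal D(n,r)$ be the least $D$ such that $L_D(w)<w^*+1$ for every weight matrix of order $n$ and rank at most $r$ with integer entries in $[-n^3,n^3]$. At this order, rounding down gives $w^*$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for $28\le r\le n$,*

$$c\,\sqrt{rn}\;n^{-12/(r-3)}\;\le\;\mathcal D(n,r)\;\le\;C\sqrt{rn}\,\log^{5/2}n .$$

Thus the order is $\sqrt{rn}$ up to logarithmic factors whenever $r\ge\log n$. For each $\delta>0$, some fixed rank requires order $\Omega(n^{1/2-\delta})$, and the exponent $1/2$ is best possible. The graphs in the lower bound have nonnegative weights.

Problem (1) is more special, since its objective is convex. It too escapes every fixed order.

**Theorem 1.2.** *There is $c>0$ such that, for all large $n$, some orthogonal projector $P$ of order $n$ and rank 10 satisfies*

$$L_D(y^tPy)>\max_{y\in\{-1,1\}^n}y^tPy+1\qquad\text{for }1\le D\le c\log n .$$

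Sections 2 and 3 prove the two bounds of Theorem 1.1. Section 4 proves Theorem 1.2 and draws the consequences for general semidefinite relaxations. Section 5 lists some open questions. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2 Lower bound on the order

Both lower bounds of this paper start from a robust form of the result on complete graphs. For a $0/1$ vector $b$, let $|b|$ be its number of ones.

**Lemma 2.1.** *Let $m=2k+1\ge3$ and $p,p':\{0,1\}^m\to\mathbb R^N$. Suppose that $\|p(b)\|^2=(2|b|-m)^2-\frac12$ for all $b$ and that $p'$ has degree at most $k$. Then $\|p(b)-p'(b)\|>8^{-m}$ for some $b$.*

*Proof.* By [13, 18], there is a pseudo-expectation $\tilde E$ of order $k$ on $\{-1,1\}^m$ with $\tilde E(\sum_iy_i)^2=0$. Extend it to all functions by setting $\tilde E(y_1\cdots y_m)=0$. Then $|\tilde E\varphi|\le2^m\max|\varphi|$ for every $\varphi$. Put $y_i=2b_i-1$. If the conclusion failed, $\|p'\|^2$ and $\|p\|^2$ would differ by at most $(2m+1)8^{-m}$ everywhere. This would give $0\le\tilde E\|p'\|^2\le-\frac12+(2m+1)4^{-m}<0$. ∎

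We replace each node of the complete graph by a block of nodes, and penalize the choice of two nodes in one block with the rank-three matrix $((t-t')^2)_{t,t'}$. The analysis uses symmetrization and Markov's inequality, as in [22]. Bounds of the shape $\sqrt{kn}$ appear in [20] for symmetric quadratic functions, whose weight matrices have full rank.

**Proposition 2.2.** *Let $k\ge4$, $m=2k+1$ and $n\ge2m$. There is a weight matrix of order $n$ and rank at most $6k+4$, with integer entries in $[0,n^3]$, such that $L_D(w)>w^*+1$ whenever*

$$1\le D\le10^{-4}\sqrt{mn}\;n^{-2/(k+1)}. \tag{2}$$

*Proof. The graph.* Let $K=\lfloor(n-1)/m\rfloor\ge n/(2m)$. Take a node $0$ and nodes $(e,t)$ with $1\le e\le m$ and $1\le t\le K$, and call $e$ the *block* of $(e,t)$. Any remaining nodes are isolated. For $i=(e,t)$ and $j=(e',t')$, put $a_{ij}=(t-t')^2$ if $e=e'$, and $a_{ij}=1$ otherwise. Define

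$$w_{ij}=8a_{ij},\qquad w_{0i}=8\Big(\sum_ja_{ij}-2k\Big).$$

These are integers in $[0,n^3]$, and the diagonal is zero. On each block, every column of $W$ is a polynomial in $t$ of degree at most 2. Hence $W$ has rank at most $3m+1=6k+4$.

Fix $y_0=1$, put $x_i=(1+y_i)/2$ for the nodes in the blocks, and let

$$f(x)=8\sum_{i<j}a_{ij}x_ix_j-8k|x|+m^2-1=(2|x|-m)^2-1+8\sum_{i<j}(a_{ij}-1)x_ix_j .$$

The first expression shows that $w+2f$ is constant. The second shows that $f\ge0$, with equality when $x$ has $k$ ones in distinct blocks. So $w^*-w=2f$. Also $f+\frac12\le n^4$.

Suppose that $L_D(w)\le w^*+1$. Then $f+\frac12=\|p\|^2$ on the $0/1$ vectors, for a vector-valued multilinear polynomial $p$ of degree at most $D$. Choose $\tau\in\{1,\dots,K\}^m$ uniformly at random. Set $x_{(e,\tau_e)}=b_e$ and all other variables to 0. This restricts $p$ to

$$p_\tau(b)=\sum_{S\subseteq\{1,\dots,m\}}c_{S,\tau}\prod_{e\in S}b_e,\qquad\text{with}\quad\|p_\tau(b)\|^2=(2|b|-m)^2-\tfrac12 .$$

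*The coefficients of high degree are small.* Fix $S$ with $s=|S|\ge k+1$. Let $p_S$ be the sum of those monomials of $p$ whose variables meet exactly the blocks in $S$. By inclusion–exclusion, $p_S(x)$ is a signed sum of $2^s$ values of $p$. Hence $\|p_S\|^2\le4^sn^4$ on the $0/1$ vectors.

Let $\psi(q)$ be the mean of $\|p_S(x)\|^2$ when the $x_i$ are independent and equal to 1 with probability $q$. This is a polynomial of degree at most $2D$. Since $p_S(x)=0$ unless $x$ has a one in each block of $S$, the coefficient of $q^s$ in $\psi$ is $K^s\,\mathbb E_\tau\|c_{S,\tau}\|^2$.

By V. A. Markov's inequality [6], the coefficient of $q^s$ in a polynomial of degree at most $d$ that is bounded by 1 on $[0,1]$ is at most $(2d)^{2s}/(2s)!\le(\mathrm ed/s)^{2s}$. Using $Ks^2\ge mn/8$ and (2), we get

$$\mathbb E_\tau\|c_{S,\tau}\|^2\le\Big(\frac{16\,\mathrm e^2D^2}{Ks^2}\Big)^sn^4\le\Big(\frac{32D}{\sqrt{mn}}\Big)^{2s}n^4\le256^{-2s}\le256^{-m}.$$

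Therefore some $\tau$ satisfies $\sum_{|S|>k}\|c_{S,\tau}\|\le2^m16^{-m}=8^{-m}$. Truncating $p_\tau$ to degree $k$ contradicts Lemma 2.1. ∎

For $28\le r\le n$, take $k=\lfloor(r-4)/6\rfloor$. Then $k+1\ge(r-3)/6$ and $r/4\le m\le n/2$. This gives the lower bound of Theorem 1.1.

## 3 Upper bound on the order

The upper bound holds for arbitrary real matrices.

**Proposition 3.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $1\le r\le n$ and $0<\varepsilon\le\frac12$, and let $Q$ be a symmetric matrix of order $n$ and rank at most $r$. If $D\ge C\sqrt{rn}\,\log n\,\log^{3/2}(n/\varepsilon)$, then*

$$L_D(y^tQy)\le\max_{y\in[-1,1]^n}y^tQy+\varepsilon\|Q\| .$$

Taking $Q=-W/4$ and $\varepsilon=n^{-4}$ gives the upper bound of Theorem 1.1.

As in [3], we condition a pseudo-expectation on variables until it can be rounded. We may have to condition on all $n$ variables, but a determinant potential shows that only about $r$ of them take their less likely value. The others can be handled together by one polynomial of low degree. Analogous square-root savings are known for quantum query algorithms [21] and for sum-of-squares refutations [2].

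Assume $\|Q\|=1$. Write $Q=V^tSV$, where $V$ has $r$ orthonormal rows and $\|S\|=1$. Let $\beta\in[0,n]$ be the maximum over the box, and let $F=\beta-y^tQy$. Every positive functional satisfies

$$-n|\nu|\le\nu(F)\le2n|\nu|. \tag{3}$$

Put

$$\eta=\frac{\varepsilon}{10n},\qquad\theta=\frac1{\log(1/\eta)},\qquad H=r\log\Big(1+\frac n{\eta^2}\Big),\qquad\lambda=1+\frac\theta{8H}.$$

For $\nu\ne0$, let $\mu$ and $M\succeq0$ be the mean and the covariance matrix of $y$ under $\nu/|\nu|$. Define

$$\Gamma=VMV^t,\quad\hat\Gamma=\Gamma+\eta^2I,\quad c_i=VMe_i,\quad\sigma_i^2=c_i^t\hat\Gamma^{-1}c_i,\quad p_i=\frac{1-|\mu_i|}2 .$$

We call $\nu$ *settled* if $\sigma_i^2\le\theta p_i^2$ for all $i$. The zero functional also counts as settled.

**Lemma 3.2.** *If $\nu$ is settled, then $\nu(F)\ge-4n\eta|\nu|$.*

*Proof.* Assume $|\nu|=1$. Let $y'=\mu+MV^t\hat\Gamma^{-1/2}\xi$, where $\xi$ is a standard Gaussian vector in $\mathbb R^r$. Then $Vy'$ has mean $V\mu$ and covariance $\Gamma^2\hat\Gamma^{-1}$, which differs from $\Gamma$ by at most $\eta^2$ in norm. Hence $\nu(y^tQy)\le\mathbb E\,y'^tQy'+r\eta^2$.

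Let $y''$ be the point of $[-1,1]^n$ nearest to $y'$. The coordinate $y'_i$ has variance $\sigma_i^2$, and its mean is at distance $2p_i$ from $\{-1,1\}$. A standard Gaussian variable $g$ satisfies $\mathbb E(|g|-u)_+^2\le \mathrm e^{-u^2/2}$ for $u\ge0$. So $\mathbb E(y'_i-y''_i)^2\le \mathrm e^{-2/\theta}=\eta^2$. It follows that $\mathbb E\,y'^tQy'\le\beta+2n\eta+n\eta^2$, which proves the lemma. ∎

Let $h(\nu)=\log\det(I+\Gamma/\eta^2)$, which lies in $[0,H]$. Our potential is $\Phi(\nu)=|\nu|\,(H+h(\nu))$, with $\Phi(0)=0$. A *literal* is a function $(1\pm y_i)/2$.

**Lemma 3.3.** *(i) Let $\nu$ have order 2 and not be settled. Then there is a literal $x$, on a variable with $p_i>0$, such that*

$$\Phi\big(\nu((1-x)\,\cdot\,)\big)+\lambda\,\Phi\big(\nu(x\,\cdot\,)\big)\le\Phi(\nu).$$

*(ii) For positive functionals of order 1, $\Phi(\nu+\nu')\le\Phi(\nu)+(2H+4n/\eta^2)|\nu'|$.*

*Proof.* (i) Assume $|\nu|=1$, and take $i$ with $\sigma_i^2>\theta p_i^2$. Then $c_i\neq0$, so $M_{ii}=4p_i(1-p_i)>0$. Let $x$ be a literal on $y_i$ with $\nu(x)=p_i$. The functionals $\nu_0=\nu((1-x)\,\cdot\,)$ and $\nu_1=\nu(x\,\cdot\,)$ are positive of order 1. By the law of total covariance, their matrices $\Gamma_0,\Gamma_1$ satisfy

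$$(1-p_i)\Gamma_0+p_i\Gamma_1=\Gamma-c_ic_i^t/M_{ii}.$$

Concavity of $\log\det$ gives

$$\Phi(\nu_0)+\Phi(\nu_1)\le\Phi(\nu)+\log(1-\sigma_i^2/M_{ii})\le\Phi(\nu)-\theta p_i/4 .$$

Finally, $(\lambda-1)\Phi(\nu_1)\le(\lambda-1)\,2Hp_i=\theta p_i/4$.

(ii) We may assume $\nu\ne0$. Measure second moments about the mean $\mu$ of $\nu$. This gives $\Gamma(\nu+\nu')\preceq\Gamma(\nu)+Y$, where $Y\succeq0$ and

$$\operatorname{tr}Y\le\frac{\nu'(\|y-\mu\|^2)}{|\nu+\nu'|}\le\frac{4n|\nu'|}{|\nu+\nu'|}.$$

Hence $h(\nu+\nu')\le h(\nu)+\operatorname{tr}Y/\eta^2$, and the claim follows. ∎

The next polynomial is the approximation of a conjunction from [7, 16]. We need its error to be small under pseudo-expectations.

**Lemma 3.4.** *For each integer $1\le a<n$ there is a univariate polynomial $A$ of degree $O(\sqrt{an}\log n)$, with $A(0)=1$, such that $\tilde E[A(z+1)^2]\le n^{-2a}$. Here $z$ is any sum of literals on distinct variables, and $\tilde E$ is any pseudo-expectation of order at least $2\deg A+a$.*

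*Proof.* A rescaled Chebyshev polynomial $T$ of degree $d$ has $T(0)=1$ and $|T|\le2(1+2\sqrt{a/n})^{-d}$ on $[a+1,n+1]$. Choose $d=O(\sqrt{an}\log n)$ so that this is at most $n^{-2a}$. Put $A(u)=T(u)\prod_{l=1}^a(1-u/l)$. Then

$$A(z+1)^2=\binom za^2T(z+1)^2=\sum_{|U|=a}x^U\binom zaT(z+1)^2,$$

where $x^U$ runs over the products of $a$ literals of $z$.

The polynomial $\varphi(u)=n^{-3a}-\binom uaT(u+1)^2$ is nonnegative on the real interval $[a,n]$. We have $x^U\varphi(z)=x^U\varphi(a+z')$, where $z'$ is the sum of the other literals. Both $z'$ and $n-a-z'$ lie in $\Sigma_1$. By the Markov–Lukács theorem, $\varphi$ is a sum of squares multiplied by $1$, $u-a$, $n-u$ or $(u-a)(n-u)$, with each term of degree at most $\deg\varphi$. So $x^U\varphi(z)\in\Sigma_{2\deg A+a}$. Each of the at most $n^a$ terms displayed above therefore has pseudo-expectation at most $n^{-3a}$. ∎

*Proof of Proposition 3.1.* Let $J=\lceil\log(1/\eta)/\log\lambda\rceil$. Then $J=O(r\log^3(n/\varepsilon))$ and $1/\eta\le\lambda^J\le2/\eta$. Put $N=(n+1)^{J+1}$. Since $J\ge\log(1/\eta)$, there is an integer $a$ with $J\le a=O(J)$ such that

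$$N\lambda^J(2H+4n/\eta^2)\,n^{-2a}\le1. \tag{4}$$

If $a\ge n$, then $D\ge n$ for a suitable $C$, and $L_D$ is exact. Otherwise take $A$ from Lemma 3.4. For a suitable $C$ we have $D\ge2\deg A+a+J+2$. Let $\tilde E$ be a pseudo-expectation of order $D$. We must show that $\tilde EF\ge-\varepsilon$.

We build a binary tree. At a node $v$, a set $R_v$ of literals has been fixed to 1, and some further literals, with sum $z_v$, have been fixed to 0. For a polynomial $q$, let $q_v$ be the result of substituting these values. Define a positive functional of order 2 by

$$\nu_v(q)=\tilde E\big[x^{R_v}A(z_v)^2\,q_v\big].$$

At the root nothing is fixed and $\nu_v=\tilde E$. The node $v$ is a leaf if $\nu_v$ is settled or $|R_v|=J$. Otherwise take the literal $x$ of Lemma 3.3(i), and create children $v_0,v_1$ by fixing $x=0$ and $x=1$.

A variable that is already fixed has $p_i=0$, so it is not chosen again. The depth is thus at most $n$. A node is determined by its depth and by the positions of the at most $J$ ones along its path, so there are at most $N$ nodes.

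We have $A(z_v+x)^2=(1-x)A(z_v)^2+xA(z_v+1)^2$. Hence, on polynomials of degree at most 2,

$$\nu_{v_1}=\nu_v(x\,\cdot\,),\qquad\nu_{v_0}=\nu_v((1-x)\,\cdot\,)+\nu'_v,\qquad\text{where }\ \nu'_v(q)=\tilde E\big[x^{R_v}xA(z_v+1)^2q_{v_0}\big].$$

The functional $\nu'_v$ is positive. As $1-x^{R_v}x$ equals its own square, Lemma 3.4 gives $|\nu'_v|\le n^{-2a}$. By (4), all the $\nu'_v$ together have mass at most $\eta$. So the leaves have total mass at most $1+\eta$.

Summing Lemma 3.3 over the tree and using (4), we obtain

$$\sum_{v\text{ leaf}}\lambda^{|R_v|}\Phi(\nu_v)\le\Phi(\tilde E)+1\le3H .$$

Since $\Phi(\nu_v)\ge H|\nu_v|$, the leaves with $|R_v|=J$ have total mass at most $3\eta$. All other leaves are settled. By Lemma 3.2 and (3),

$$\tilde EF=\sum_{v\text{ leaf}}\nu_v(F)-\sum_{v\text{ internal}}\nu'_v(F)\ge-4n\eta(1+\eta)-3n\eta-2n\eta\ge-\varepsilon .\qquad∎$$

## 4 On computing the distances by semidefinite programming

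The penalty used in Section 2 is indefinite, so it is not available in problem (1). Instead, we hide each of nine bits as the parity of an integer written in unary. Recovering such a bit is the ordered search problem, whose approximate degree is studied in [8]. Different encodings of constraints into convex maximization over zonotopes are used in the hardness results of [9].

Let $K=2^\kappa$ with $\kappa\ge1$, and let $\mathcal T=\{0,\dots,K-1\}^9$. A *chain* is a subset $\gamma$ of $\{1,\dots,9\}$ of size 1 or 2, so there are 45 chains. Put $z_\gamma(t)=\sum_{e\in\gamma}t_e$. Each chain carries $0/1$ variables $x_{\gamma,a}$, for $0\le a<2K$, whose sum is denoted by $\zeta_\gamma$. A point $t\in\mathcal T$ is encoded by the vector $x(t)$ with $x(t)_{\gamma,a}=1$ exactly when $a<z_\gamma(t)$.

Let $g_\gamma(u)=192u^2$ if $|\gamma|=1$, and $g_\gamma(u)=192u^2+2(-1)^u$ if $|\gamma|=2$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{45}$ onto the nine-dimensional space $U=\{z(t):t\in\mathbb R^9\}$. Define

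$$\ell(x)=8+\sum_\gamma\Big(g_\gamma(0)+\sum_a\big(g_\gamma(a+1)-g_\gamma(a)\big)x_{\gamma,a}\Big),\qquad f(x)=\ell(x)-192\,\|\Pi\zeta\|^2 .$$

Both functions are $O(K^2)$ in absolute value on the $0/1$ vectors.

**Lemma 4.1.** *We have $f\ge0$ on the $0/1$ vectors, and $f(x(t))=\big(\sum_e(-1)^{t_e}\big)^2-1$ for $t\in\mathcal T$.*

*Proof.* The increments of $g_\gamma$ are increasing. So $\ell(x)\ge8+\sum_\gamma g_\gamma(\zeta_\gamma)$, with equality at each $x(t)$. Hence

$$f(x)\ge8+2\sum_{|\gamma|=2}(-1)^{\zeta_\gamma}+192\operatorname{dist}(\zeta,U)^2 .$$

If $\zeta\in U$, the right-hand side equals $(\sum_e(-1)^{\zeta_{\{e\}}})^2-1\ge0$. Otherwise some integer $\zeta_{\{e,e'\}}-\zeta_{\{e\}}-\zeta_{\{e'\}}$ is nonzero. Then $\operatorname{dist}(\zeta,U)^2\ge\frac13$, and $f(x)\ge8-72+64=0$. ∎

The next lemma limits what a bounded polynomial of low degree can read from $x(t)$.

**Lemma 4.2.** *Let $p$ be a vector-valued multilinear polynomial of degree at most $D$, with $\|p\|\le M$ on the $0/1$ vectors. Then $p(x(t))=\sum_\alpha P_\alpha(t)$, with at most $\binom{45(\kappa+1)+D}{D}$ terms. For each $\alpha$ there are integers $l_\gamma\ge0$ such that $P_\alpha(t)$ depends only on the label $q(t)=(\lfloor z_\gamma(t)/2^{l_\gamma}\rfloor)_\gamma$. Moreover, summing over the distinct labels,*

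$$\sum_q\|P_\alpha(q)\|^2\le169^{2D}M^2 .$$

*Proof.* We first show that $\|p(u)\|\le169^DM$ for every complex vector $u$ with entries of modulus at most 1. By multilinearity, $\|p\|\le M$ on the real unit cube. Write $u=\frac12\mathbf 1+u'+iu''$ with $u',u''$ real. The polynomial $(\sigma,\tau)\mapsto p(\frac12\mathbf 1+(\sigma u'+\tau u'')/6)$ is bounded by $M$ on $[-1,1]^2$. By Bernstein's inequality [6], a polynomial of degree $D$ bounded by 1 on $[-1,1]$ has modulus at most $(2|\sigma|+1)^D$ at a complex point $\sigma$. Applying this in each variable at $(6,6i)$ proves the claim.

For $0\le z<2K$, the integer interval $[0,z)$ is the disjoint union of the intervals

$$I_l(z)=\big[\,2^l(\lfloor z/2^l\rfloor-1),\ 2^l\lfloor z/2^l\rfloor\,\big),$$

taken over those $l\in\{0,\dots,\kappa\}$ for which binary digit $l$ of $z$ equals 1. Let $u_{\gamma,l}(t)$ be the indicator vector of $I_l(z_\gamma(t))$ in chain $\gamma$ if this digit of $z_\gamma(t)$ is 1, and the zero vector otherwise. Define $P_\alpha$ by expanding in formal variables $\omega_{\gamma,l}$:

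$$p\Big(\sum_{\gamma,l}\omega_{\gamma,l}\,u_{\gamma,l}(t)\Big)=\sum_{|\alpha|\le D}\omega^\alpha P_\alpha(t).$$

Setting all $\omega_{\gamma,l}=1$ gives the decomposition.

Fix $\alpha$, and let $B_\gamma=\{l:\alpha_{\gamma,l}>0\}$. Put $l_\gamma=\min B_\gamma$, or $l_\gamma=\kappa+1$ if $B_\gamma$ is empty. The value $P_\alpha(t)$ depends only on the vectors $u_{\gamma,l}(t)$ with $l\in B_\gamma$, and hence only on $q(t)$. It vanishes unless $t$ is *admissible*, meaning that digit $l$ of $z_\gamma(t)$ is 1 for all $\gamma$ and all $l\in B_\gamma$.

In each chain $\gamma$, consider all intervals $I_l(z_\gamma(t))$ with $l\in B_\gamma$ and $t$ admissible. Any two of them are equal or disjoint. This is clear when they have the same $l$. If $l<l'$, then digit $l'$ is 1 throughout the interval of level $l$, by admissibility, and 0 throughout the interval of level $l'$.

Give each of these intervals $I$, in each chain, an independent uniform phase $\phi_I$ on the unit circle. By disjointness and the first paragraph, $\|p(\sum_I\phi_I\mathbf 1_I)\|\le169^DM$. For admissible $t$, the vector $P_\alpha(t)$ is the coefficient of the monomial $\prod_{\gamma,l}\phi_{I_l(z_\gamma(t))}^{\alpha_{\gamma,l}}$ in this polynomial. Different labels give different monomials, since the interval of level $l_\gamma$ determines $q_\gamma$. Parseval's identity completes the proof. ∎

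**Proposition 4.3.** *There is $c>0$ such that $f+\frac12\notin\Sigma_D$ for all large $\kappa$ and all $D\le c\kappa$.*

*Proof.* Suppose that $f+\frac12=\|p\|^2$ with $\deg p\le D$. Apply Lemma 4.2 with $M=O(K)$. Divide $\mathcal T$ into *cells* $\{t^0+b:b\in\{0,1\}^9\}$, where $t^0$ has even coordinates.

Fix $\alpha$. A chain $\gamma$ is *active* on a cell if $q_\gamma$ is not constant there. The cell is *good* for $\alpha$ if its active chains together involve at most four coordinates, and *bad* otherwise. On a good cell, $P_\alpha$ depends on at most four of the bits $b_e$, so it has degree at most 4 in $b$.

Each form $z_\gamma$ involves at most two coordinates. A bad cell therefore has three active chains whose forms are linearly independent. Within a cell, $z_\gamma$ varies by at most 2. So if $\gamma$ is active on the cell of $t$, then $z_\gamma(t)$ is one of the first two or last two integers of $[2^{l_\gamma}q_\gamma(t),\,2^{l_\gamma}(q_\gamma(t)+1))$. Three independent linear equations have at most $K^6$ solutions in $\mathcal T$. Hence each label is carried by at most $\binom{45}34^3K^6$ points of bad cells. For $t$ uniform in $\mathcal T$, this gives

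$$\mathbb E\big[\|P_\alpha(t)\|^2\,\mathbf 1_{\text{the cell of }t\text{ is bad}}\big]=O(K^{-3}169^{2D}M^2)=O(169^{2D}/K).$$

Let $R(t)$ be the sum of $P_\alpha(t)$ over those $\alpha$ for which the cell of $t$ is bad. If $c$ is small enough, then

$$\mathbb E\|R(t)\|=O\Big(\binom{45(\kappa+1)+D}D169^DK^{-1/2}\Big)=O(K^{-1/4}).$$

For large $K$, there is thus a cell on all 512 points of which $\|R\|\le8^{-9}$. On that cell, $p(x(t))-R(t)$ has degree at most 4 in $b$. By Lemma 4.1, $\|p(x(t))\|^2=(2|b|-9)^2-\frac12$ there. This contradicts Lemma 2.1. ∎

*Proof of Theorem 1.2.* By Proposition 4.3, there is a pseudo-expectation of order $\lfloor c\kappa\rfloor$ with $\tilde Ef\le-\frac12$. Let $\Lambda$ be the maximum of $|\ell|$ on the $0/1$ vectors. The function

$$192\|\Pi\zeta\|^2+\Big(\Lambda-\frac\ell{2\Lambda}\Big)^2=\Lambda^2-f+\frac{\ell^2}{4\Lambda^2}$$

is a sum of ten squares of affine functions. Its maximum is at most $\Lambda^2+\frac14$, and its pseudo-expectation is at least $\Lambda^2+\frac12$. Pass to $\pm1$ variables and homogenize with one more variable. We obtain a matrix $B$ with 10 rows and $90K+1$ columns such that $\tilde E\|By\|^2\ge\rho^2+\frac14$, where $\rho=\max_y\|By\|$. Here $1\le\rho=O(K^2)$. Also $\|B\|\le\rho$, since $\operatorname{tr}B^tB$ is the average of $\|By\|^2$.

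It remains to make the rows orthogonal and of equal length. Put $\eta=1/(100\rho)$ and $N=\lceil\rho^2/\eta^2\rceil$, and let

$$B'=\big[\,B/N,\ \dots,\ B/N,\ (\eta^2I-BB^t/N)^{1/2}\,\big],$$

with $N$ copies of $B/N$. Then $B'B'^t=\eta^2I$, so $P=B'^tB'/\eta^2$ is an orthogonal projector of rank 10. By the triangle inequality, $\max_y\|B'y\|^2\le(\rho+\sqrt{10}\,\eta)^2\le\rho^2+\frac18$.

Extend $\tilde E$ by identifying the $N$ copies of each variable and taking the last ten variables independent and uniform. Then $\tilde E\|B'y\|^2\ge\rho^2+\frac14$. So the gap for $P$ is at least $1/(8\eta^2)>1$. The order of $P$ is $O(K^9)$. Given $n$, take the largest $K$ that fits and pad $P$ with zeros. ∎

Every subspace of dimension 10 occurs in (1): take $(10/n)I-P$ as the weight matrix with modified diagonal. So Theorem 1.2 is a statement about the distance $d_{10}$ of [4].

The obstruction is not specific to Lasserre's hierarchy. A *semidefinite relaxation of size $s$* is a set $\mathcal R$ that contains all matrices $yy^t$ with $y\in\{-1,1\}^n$ and is an affine image of an affine section of the cone of positive semidefinite matrices of order $s$. It is *exact* for $Q$ if $\sup_{Y\in\mathcal R}\operatorname{tr}(QY)=\max_yy^tQy$.

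**Corollary 4.4.** *For each $n$, let $\mathcal R_n$ be a semidefinite relaxation that is exact for all orthogonal projectors of rank 10. Then its size is $n^{\omega(1)}$. The same holds if instead $\mathcal R_n$ is exact for $-W$ for all weight matrices $W$ of rank at most 28.*

*Proof.* We use a theorem of Lee, Raghavendra and Steurer [19]. Let $f_0\ge0$ be a fixed function of $m$ Boolean variables with $f_0\notin\Sigma_D$. Suppose that $f_0(y_S)=\operatorname{tr}(A_SB_y)$ for all $m$-subsets $S$ of $\{1,\dots,n\}$ and all $y\in\{-1,1\}^n$, where $A_S,B_y\succeq0$. Then these matrices have order $\Omega((n/\log n)^{D/2})$.

Fix $D$. Theorem 1.2, or Proposition 2.2 with $k=4$, gives a matrix $Q_0$ of the relevant class such that $f_0(y)=\max_zz^tQ_0z-y^tQ_0y$ is not in $\Sigma_D$. Placing $Q_0$ on a subset $S$ and padding with zeros keeps it in the class. If $\mathcal R_n$ has size $s$ and is exact for all these matrices, semidefinite duality gives a factorization as above of order at most $s+1$; this is the factorization argument of [12]. Since $D$ is arbitrary, the result follows. ∎

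## 5 Perspectives

For integer weights bounded by $n^3$, the order needed to determine a maximum cut of rank $r\ge\log n$ is $\sqrt{rn}$ up to logarithmic factors. At fixed rank, enumeration solves problems that no semidefinite relaxation of polynomial size solves in the sense of Corollary 4.4. These include the distance $d_{10}$ in the spectral bound of [4].

Several questions remain open here. For a given fixed $r$, Theorem 1.1 determines the exponent of $n$ only to within $12/(r-3)$. We have not determined the exact order needed for (1), and we have not tried to minimize the ranks 10 and 28. It would also be interesting to know whether Proposition 3.1 extends to weight matrices that have few negative eigenvalues but arbitrary rank.
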